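# Asymptotic selection rates for the convex hull trick

Claude

*Autonomous unpublished manuscript*

**Abstract.** In parallel black-box optimization, the optimum is often estimated by averaging the $\mu$ best of $\lambda$ samples. The convex hull trick is a safeguard that lowers $\mu$ when a sample falls inside the hull of better ones. Meunier, Legheraba, Chevaleyre and Teytaud proved a convergence rate for averaging on perturbed quadratic functions, and separately recommended the trick. We ask whether their rate survives it. Among dimensions $d\ge3$, it survives on their whole class if and only if $d\ge 6$, whatever the order of the perturbation. For functions with a Lipschitz gradient, the condition becomes $d\ge5$. In the remaining dimensions we find the exact worst-case exponent. For rugged or noisy perturbations, we prove a Weibull limit law for the number of selected points. Finally, we give a variant of the trick that preserves the rate for every $d\ge3$.

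## 1 Introduction

Given $\lambda$ uniform samples ranked by an objective $f$, one can return the best sample or the mean of the $\mu$ best. Suppose that $f$ is quadratic near its optimum, up to a remainder of order $\alpha>2$. The best sample then has regret of order $\lambda^{-2/d}$. With a suitable $\mu$, the mean has regret $O(\lambda^{-2(\alpha-1)/(d+2(\alpha-2))})$ [1, Theorem 1], which is smaller when $d\ge3$.

To avoid mixing several basins, [1, 2] stop adding points when the ranking contradicts quasi-convexity. But the functions covered by the theorem need not be quasi-convex in any neighborhood of the optimum. The safeguard may therefore react to ripples too small to harm the average. *Does the rate still hold when the safeguard is switched on?* For $d\ge3$ we obtain the following answer.

| Regularity of the perturbed quadratic | The rate always survives if and only if |
|---|---|
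| continuous, or $C^1$ | $d\ge6$ |
| Lipschitz gradient | $d\ge5$ |
| $C^2$ | no condition |

Informally, let $\delta$ be the relative size of the remainder near the $k$-th best sample. Averaging should continue until $\delta\approx k^{-1/2}$. We show that the trick can notice the remainder once $\delta\approx k^{-(3d+1)/(d(d+1))}$, and no earlier. These exponents cross between $d=5$ and $d=6$.

### 1.1 Related work

**1.1.1 Averaging and the convex hull trick.** The trick was introduced in [2], which observes that it is inactive on quasi-convex functions and leaves its further analysis open. It was strengthened in [1, Section 6.2]. We know of no earlier estimate of how many points either version selects on functions that are not quasi-convex, or of the resulting regret.

**1.1.2 Detecting non-convexity from samples.** Property testing looks for the same certificate, for a single labelled set. In the plane, $\Theta(\epsilon^{-4/3})$ uniform samples are necessary and sufficient to expose a set that is $\epsilon$-far from convex [3]. This is fewer than learning the set requires, and the early stops below are a similar effect. High dimensions are studied in [4]. Our question concerns a whole ranking and the first rank at which a certificate appears.

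**1.1.3 Random polytopes.** We borrow several ideas from stochastic geometry: caps containing about one sample [5], parabolic rescaling at the boundary of a ball [6], the description of random cones by hulls of power-law Poisson processes [7], and Poisson limits for close pairs [8]. The estimates we need are proved here.

### 1.2 Outline

Section 2 gives the setting. Section 3 bounds the probability that a sample lies in the hull of better ones. Section 4 determines the number of selected points, and Section 5 proves the main theorem on the regret. Section 6 repairs the trick in low dimension.

## 2 Beyond quasi-convex functions

Fix $d\ge3$. Let $B$ be the closed unit ball of $\mathbb R^d$, of volume $v_d$. Our first assumption is that of [1].

**Assumption 1.** The function $f:B\to\mathbb R$ is continuous and has a unique minimizer $x^\star$, interior to $B$. Moreover
$$f(x)=\|x-x^\star\|_{\mathbf H}^2+\|x-x^\star\|_{\mathbf H}^{\alpha}\,\varepsilon(x),$$
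where $\mathbf H$ is symmetric positive definite, $\|x\|_{\mathbf H}^2=x^T\mathbf Hx$, $\alpha>2$, and $\varepsilon$ is bounded.

**Assumption 2.** Assumption 1 holds, and $f$ has a Lipschitz gradient near $x^\star$.

Let $X_1,\dots,X_\lambda$ be independent and uniform in $B$. Sort them by increasing value as $X_{(1)},\dots,X_{(\lambda)}$, breaking ties by index. "Better" means earlier in this order. Put $\bar X_{(k)}=\frac1k\sum_{i\le k}X_{(i)}$.

**Definition 1.** Let $K_i$ be the interior of the convex hull of $X_{(1)},\dots,X_{(i)}$. The sample $X_{(j)}$ is *covered* if it lies in $K_{j-1}$. With $\min\emptyset=\infty$, set
$$T=\min\{i: X_{(j)}\in K_i\text{ for some }j>i\},\qquad T'=\min\{i:X_{(i+1)}\in K_i\}.$$

Clearly $T\le T'$. A sample $x$ is covered exactly when the vectors $y-x$, for $y$ better than $x$, positively span $\mathbb R^d$.

**Remark 1 (Which version of the trick?).** Given a cap $\mu_{\max}$, the rule of [1] averages $\min(T,\mu_{\max})$ points, and that of [2] averages $\min(T',\mu_{\max})$ points. Below, $\hat\mu$ is any random index between these two. This includes the reading of [1] in which only $j\le\mu_{\max}$ is tested.

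We set $q=2$ under Assumption 1 and $q=3$ under Assumption 2. This will be the number of nearby samples in the likeliest certificate. Define
$$\kappa_q=\frac2q+\frac{2d}{d+1},\qquad \gamma_q=\frac q2(\alpha-2+\kappa_q)>2,$$
$$m_q=\lambda^{\frac{\alpha-2}{\alpha-2+\kappa_q}},\qquad \mu^\star=\lambda^{\frac{\alpha-2}{\alpha-2+d/2}},\qquad \mathcal R(k)=\lambda^{-2/d}k^{2/d-1}.$$
Here $\mu^\star$ is the selection size of [1], and $\mathcal R(\mu^\star)$ is its rate. We drop the subscript $q$ when it is clear.

Our worst cases are the following functions, extended by $0$ at the origin:
$$f_2(x)=\|x\|^2+\tfrac12\|x\|^\alpha\sin\big(\|x\|^{3/2-\alpha}\big),$$
$$f_3(x)=\|x\|^2+\tfrac12\|x\|^\alpha\sin\big(4x_1\|x\|^{-\alpha/2}\big).$$
Both are $C^1$, are at least $\|x\|^2/2$ on $B$, and satisfy Assumption 1. The Hessian of $f_3$ is bounded on $B\setminus\{0\}$, so $f_3$ satisfies Assumption 2.

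**Remark 2 (What about $C^2$ functions?).** If $f$ satisfies Assumption 1 and is $C^2$, it is strictly convex near $x^\star$. The trick is then inactive for $\mu_{\max}=o(\lambda)$, except with exponentially small probability. This gives the last row of the table.

Throughout, $\lambda$ is large, and $c,C$ denote positive constants independent of $\lambda$.

## 3 Technical lemmas

Averages and hulls commute with affine maps. After a volume-preserving affine map and a rescaling of $f$, we may assume that $x^\star=0$ and $\mathbf H=I$. Then $\mathbb P(\|X_1\|\le t)=t^d$ for small $t$. The value $Y$ observed at $x$ satisfies
$$\big|Y-\|x\|^2\big|\le C\|x\|^\alpha,\qquad c\|x\|^2\le Y\le C\|x\|^2. \tag{1}$$
The second part follows from the first near $0$, and from compactness elsewhere. Lemmas 1 and 2 use only (1), so they also apply to noisy values satisfying (1).

Suppose that $\|x\|\le t_0$, a small constant, and that $y$ has value at most that of $x$. The second part of (1) gives $\|y\|\le C\|x\|$. The first part then gives
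$$\|y\|\le\phi(\|x\|),\qquad\text{where }\phi(t)=t(1+C_0t^{\alpha-2}). \tag{2}$$

We first compare ranks with distances. Let $Z_1,Z_2,\dots$ be the samples sorted by norm, and put
$$R_k=\|Z_k\|,\qquad W_k=\sum_{i\le k}Z_i,\qquad a_k=(k/\lambda)^{1/d},$$
$$\Delta_k=k\,a_k^{\alpha-2}+\log^2\lambda,\qquad k_0=\lceil\log^4\lambda\rceil.$$

**Lemma 1.** There is an event $G$, determined by the norms of the samples, such that $\mathbb P(G^c)$ decays faster than any power of $\lambda$. On $G$, for all $k_0\le k\le\lambda/\log\lambda$:

- (a) $k/3\le\lambda R_k^d\le3k$, and the $k$ best samples have norm at most $\phi(R_k)$;
- (b) every sample of norm at most $\phi(R_k)$ has rank at most $k+C\Delta_k$;
- (c) $\|k\bar X_{(k)}-W_k\|\le Ca_k\Delta_k$.

*Proof.* Let $\ell=\log^2\lambda$. Let $G$ be the event that each interval $[j\ell,(j+1)\ell)\subset[0,\lambda t_0^d]$, $j\in\mathbb N$, contains between $\ell/2$ and $2\ell$ of the numbers $\lambda\|X_i\|^d$. Chernoff's bound gives $\mathbb P(G^c)\le2\lambda e^{-c\ell}$. On $G$, the bounds on $R_k$ hold, and at most $C\Delta_k$ samples have norm in $(R_k,\phi(\phi(R_k))]$.

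One of $Z_1,\dots,Z_k$ has rank at least $k$, so (2) gives (a). A sample better than one of norm at most $\phi(R_k)$ has norm at most $\phi(\phi(R_k))$, which gives (b). By (a), the two sums in (c) differ by exchanging at most $C\Delta_k$ points, each of norm $O(a_k)$. ∎

In the next two lemmas, $\mathbb P_x$ denotes probability given $X_1=x$, where $0<t=\|x\|\le t_0$. Put
$$\nu=\lambda t^d,\qquad r=t^{(\alpha-2)/2},\qquad \omega=r\nu^{1/(d+1)}.$$
The definitions of Section 2 give
$$\nu\,\omega^{qd}=(\nu/m_q)^{\gamma_q}. \tag{3}$$
For a unit vector $n$, the *slope* of $y\ne x$ is $\sigma(y)=\langle n,y-x\rangle/\|y-x\|$.

**Lemma 2.** Under (1), $\mathbb P_x(x\text{ is covered})\le C\omega^{2d}$. Moreover, with $n=x/t$ and any $S>0$,
$$\mathbb P_x(x\text{ is covered and no better sample has slope}>S)\le C\nu^2r^{2d}(r^2+S^2). \tag{4}$$

*Proof.* We may assume $\omega\le1$. Dilate space so that $\|x\|=1$. The other samples then have total intensity at most $C\nu$. By (2), all better samples lie in
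$$D=\{x+w:\ 2\langle x,w\rangle+\|w\|^2\le Cr^2\}.$$
The cap $\Gamma=D\cap\{\sigma>0\}$ has height $O(r^2)$ and width $O(r)$. In $D$, the condition $\sigma\ge S$ forces $\|w\|\le Cr^2/S$, and $|\sigma|\le S$ forces $\|w\|\le C(r+S)$. Hence
$$\operatorname{vol}\Gamma\le Cr^{d+1},\qquad \operatorname{vol}(D\cap\{\sigma\ge S\})\le Cr^{2d}S^{1-d},$$
$$\operatorname{vol}(D\cap\{|\sigma|\le S\})\le C(r+S)^{d+1}.$$

If $x$ is covered, then $\Gamma$ contains a better sample $y_1$. It contains two samples with probability at most $C\nu^2r^{2d+2}$.

Suppose that it contains only $y_1$. Let $u_i$ be the unit vectors from $x$ to the better samples $y_i$. Then $-u_1=\sum_{i\ge2}b_iu_i$ with $b_i\ge0$, and the triangle inequality gives $\sum b_i\ge1$. Since $\sigma(y_1)=\sum_{i\ge2}b_i|\sigma(y_i)|$, some $i\ge2$ has $|\sigma(y_i)|\le\sigma(y_1)$. A union bound now gives
$$\mathbb P_x(x\text{ is covered})\le C\nu^2r^{2d+2}+C\nu\int_\Gamma\min\{1,\nu\sigma(y)^{d+1}\}\,dy.$$

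Slopes in $[S,2S]$ contribute at most $C\nu r^{2d}S^{1-d}\min\{1,\nu S^{d+1}\}$ to the second term. The sum over all dyadic $S$ is dominated by $S\asymp\nu^{-1/(d+1)}$, and is $O(\omega^{2d})$. Summing only below a given $S$ yields (4). ∎

A Lipschitz gradient rules out better points with a steep positive slope, which makes covering rarer.

**Lemma 3.** Under Assumption 2, $\mathbb P_x(x\text{ is covered})\le C\omega^{3d}$.

*Proof.* Dilate as before, and let $F(y)=f(ty)/t^2$. On the ball of radius $2$, the function $F-\|\cdot\|^2$ is $O(r^2)$ and has a $C$-Lipschitz gradient. Taylor's formula with a step of length $r$ gives $\|\nabla F(x)-2x\|\le Cr$. We measure slopes with $n=\nabla F(x)/\|\nabla F(x)\|=x+O(r)$.

Let $y=x+w$ satisfy $F(y)\le F(x)$. Taylor's formula gives $\sigma(y)\le C\|w\|$. Membership in $D$ gives $2\sigma(y)\le Cr^2/\|w\|+Cr-\|w\|$. Using the first bound when $\|w\|\le r$ and the second otherwise, we obtain
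$$\sigma(y)\le Cr-\|w\|/2. \tag{5}$$
For $S\ge r$, let $D_S=\{y:F(y)\le F(x),\ |\sigma(y)|\le S\}$. By (5), this set lies within distance $CS$ of $x$ and has volume at most $CS^{d+1}$.

Suppose that $x$ is covered. By Carathéodory's theorem, there are at most $d+1$ better samples $y_i$ whose unit directions satisfy $\sum b_iu_i=0$, with $1=b_1\ge b_2\ge\dots\ge0$. The triangle inequality gives $b_2\ge1/d$. Put $\theta=\|u_1+u_2\|$, which is positive almost surely. Since $1-b_2\le\|u_1+b_2u_2\|$,
$$\theta\le2\|u_1+b_2u_2\|\le2d\,b_3.$$
The numbers $b_i\sigma(y_i)$ sum to zero and are at most $Cr$ by (5). Each is therefore $O(r)$ in absolute value. Consequently
$$y_1,y_2\in D_{Cr},\qquad y_3\in D_{Cr/\theta}.$$

Given $y_1$, the points $y_2\in D_{Cr}$ with $\|u_1+u_2\|\le\theta$ have volume at most $Cr^{d+1}\theta^{d-2}$. Indeed, they are within $Cr$ of $x$, and their directions lie both in a spherical cap of radius $\theta$ and in an equatorial band of width $Cr$. Summing over dyadic $\theta$,
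$$\mathbb P_x(x\text{ is covered})\le C\omega^{2d+2}\sum_\theta\theta^{d-2}\min\{1,(\omega/\theta)^{d+1}\}\le C\omega^{3d}.\qquad∎$$

## 4 Bounds for the number of selected points

### 4.1 Lower bound

**Lemma 4 (No early stop).** Under Assumption 1 with $q=2$, or Assumption 2 with $q=3$,
$$\mathbb P(T\le k)\le C(k/m_q)^{\gamma_q}\qquad\text{for }k_0\le k\le\lambda/\log\lambda.$$

*Proof.* Let $v\le\lambda t_0^d$. By Lemma 2 or Lemma 3, together with (3), the expected number of covered samples with $\lambda\|X_i\|^d\le v$ is at most
$$C\int_0^v(\nu/m)^\gamma\,\frac{d\nu}\nu\le C(v/m)^\gamma. \tag{6}$$
On $G\cap\{T\le k\}$, Lemma 1(a) provides such a sample with $v=Ck$. The probability of $G^c$ is negligible. ∎

### 4.2 Upper bound and limit law

The scale $m_2$ is attained by $f_2$. It is also attained when the remainder is evaluation noise whose size is a power of the distance to the optimum, a type of noise studied for instance in [9].

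Let $\Pi$ be the convex hull of a Poisson process on $\mathbb R^{d-1}\setminus\{0\}$ with intensity $\|p\|^{-2d}$. Almost surely, every open cone with apex $0$ contains infinitely many points, and only finitely many points lie outside any ball around $0$. Thus $\Pi$ is a polytope with $0$ in its interior. Its radius exceeds $R$ with probability $O(R^{-d-1})$, so $V_d=\mathbb E\operatorname{vol}_{d-1}\Pi$ is finite and positive.

**Theorem 1 (Limit law).** Suppose that the observed values are $\|X_i\|^2+\|X_i\|^\alpha\varepsilon_i$, in one of the following cases.

1. The $\varepsilon_i$ are independent copies of a non-constant variable $\xi$, independent of the sample, with values in a compact subset of $(-1,\infty)$.
2. The values are $f_2(X_i)$. In this case put $\xi=\frac12\sin\Theta$, with $\Theta$ uniform on $[0,2\pi]$.

Let $\xi'$ be an independent copy of $\xi$, and let $\gamma=\gamma_2=\alpha+\frac{d-1}{d+1}$. Then, for every $s>0$,
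$$\lim_{\lambda\to\infty}\mathbb P(T>sm_2)=\lim_{\lambda\to\infty}\mathbb P(T'>sm_2)=e^{-\Lambda s^\gamma},$$
where
$$\Lambda=\frac{V_d\;\mathbb E\big[(\xi-\xi')_+^d\big]}{\gamma\,(2d\,v_d)^{2d/(d+1)}}.$$

*Proof.* Write $m=m_2$, $\delta=a_m^{\alpha-2}$ and $\rho=m^{-1/(d+1)}$. Dilate space by $1/a_m$. The sample now has intensity $m/v_d$ and is ranked by $\|x\|^2+\delta\|x\|^\alpha\varepsilon$. By (3),
$$m^2\delta^d\rho^{1-d}=1,\qquad \delta/\rho^2=m^{-1/d}\to0. \tag{7}$$

Let $A_s$ be the event that some sample with $\|x\|^d\le s$ is covered. Take $s'<s<s''$. By Lemma 1(a,b) and the law of large numbers for the norms, outside an event of vanishing probability,
$$A_{s'}\subset\{T'\le sm\}\subset\{T\le sm\}\subset A_{s''}.$$
It therefore suffices to show that $\mathbb P(A_s^c)\to e^{-\Lambda s^\gamma}$.

*Step 1: reduction to close pairs.* For $x\ne0$, put $t=\|x\|$ and $n=x/t$. Write a point of positive slope as
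$$y=x+\delta z(n+u/\rho),\qquad z>0,\quad u\in n^\perp.$$
Then $dy=\delta^d\rho^{1-d}z^{d-1}\,dz\,du$. If $t^d\le s$ and $y$ is better than $x$, then (2) bounds $z$ by a constant $z_0$.

Fix a large $L$. Call $(x,y)$ *close* if $1/L\le t\le s^{1/d}$, $0<z\le z_0$ and $\|u\|\le L$. Let $N_L$ count the close pairs of samples in which $y$ is better than $x$ and $x$ is covered. Thus $N_L>0$ implies $A_s$.

A slope above $\rho/L$ forces $\|u\|<L$. Use (6) for $t<1/L$, and (4) with $S=\rho/L$ for the other samples. By (7),
$$\begin{aligned}\mathbb P(A_s,\ N_L=0)&\le CL^{-d\gamma}+Cm^3\delta^d(\delta+\rho^2L^{-2})\\&\le CL^{-2}+o(1),\end{aligned} \tag{8}$$
with $C$ independent of $L$.

*Step 2: when a close pair gives a covered point.* Fix $(x,z,u)$, and suppose that $y$ is better than $x$. The expected number of other better samples with nonnegative slope is $O(m\delta^{(d+1)/2})=o(1)$, so we may assume there are none.

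Write the remaining better samples as $x+\rho b_i-\rho^2\zeta_in$, with $b_i\in n^\perp$ and $\zeta_i>0$, and put $p_i=b_i/\zeta_i$. The vectors $n+u/\rho$ and $-n+p_i/\rho$ positively span $\mathbb R^d$ exactly when
$$-u\in\operatorname{int}\operatorname{conv}\{p_i\}.$$

In the coordinates $(b,\zeta)$, the sample converges locally to a Poisson process of intensity $1/v_d$. Points of norm below $t-C\delta$ are better than $x$, and points of norm above $t+C\delta$ are not. Since $\delta=o(\rho^2)$, the better region converges to $\{\|b\|^2<2t\zeta\}$, whatever the values of $\varepsilon$. Substituting $b=\zeta p$ shows that the limiting points $p_i$ have intensity
$$\frac1{v_d}\int_0^{2t/\|p\|^2}\zeta^{d-1}\,d\zeta=\frac{(2t)^d}{d\,v_d}\,\|p\|^{-2d}.$$
Their hull $\Pi_t$ is distributed as a dilate of $\Pi$, and
$$\mathbb E\operatorname{vol}_{d-1}\Pi_t=\left(\frac{(2t)^d}{d\,v_d}\right)^{\frac{d-1}{d+1}}V_d. \tag{9}$$

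For each $\eta>0$, the better points with $\|p_i\|\ge\eta$ lie in a bounded region of the $(b,\zeta)$ space. Hence $\operatorname{conv}\{p_i\}$ converges in law to $\Pi_t$ in the Hausdorff metric. For almost every $u$, the probability that $x$ is covered therefore tends to $\pi(t,u)=\mathbb P(-u\in\Pi_t)$.

Now fix finitely many close pairs with distinct values of $t$. Their local regions are eventually disjoint, so the limiting Poisson processes are independent. The points of the other pairs contribute only points $p_i\to0$. Thus the joint covering probability tends to the product of the $\pi(t,u)$, uniformly in the values of $\varepsilon$ at the fixed points.

*Step 3: when the pair is inverted.* For a close pair, $y$ is better than $x$ according to whether
$$2tz+o(1)<t^\alpha(\varepsilon_x-\varepsilon_y),$$
with a uniform $o(1)$. In case 1, $(\varepsilon_x,\varepsilon_y)$ has the law of $(\xi,\xi')$.

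In case 2, the same is true asymptotically after integration in $(t,z,u)$. To see this, consider the phases
$$\psi_x=(a_mt)^{3/2-\alpha},\qquad \psi_y=(a_m\|y\|)^{3/2-\alpha}.$$
The first does not depend on $z$. The second satisfies $|\partial_z\psi_y|\asymp a_m^{-1/2}$ and $\partial_z^2\psi_y=O(a_m^{-1/2})$. For integers $(j,j')\ne(0,0)$, the integral of $e^{i(j\psi_x+j'\psi_y)}$ against a smooth weight therefore tends to zero. This follows by integration by parts in $z$ if $j'\ne0$, and in $t$ otherwise. By approximation, the same holds for every integrable weight. The two phases are thus asymptotically independent and uniform modulo $2\pi$, independently of $(t,z,u)$.

*Step 4: Poisson convergence.* The points of a close pair are at distance $O(\delta/\rho)$, and their norms differ by $O(\delta)$. By (7), a given point has $O(1/m)$ close partners in expectation. A connected configuration of close pairs on $j\ge3$ samples therefore has expected count $O(m^{2-j})=o(1)$, while single pairs have expected count $O(1)$. Also, $N_L$ cannot count both $(x,y)$ and $(y,x)$. So only disjoint pairs contribute to the limits of the factorial moments of $N_L$.

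By (7), Steps 2 and 3, and bounded convergence, the $k$-th factorial moment tends to $I_L^k$, where
$$I_L=\frac1{v_d^2}\int_{1/L\le\|x\|\le s^{1/d}}\frac1d\,\mathbb E\left[\left(\frac{t^{\alpha-1}(\xi-\xi')_+}2\right)^{d}\right]\int_{\|u\|\le L}\pi(t,u)\,du\,dx.$$
Hence $N_L$ converges in law to a Poisson variable of mean $I_L$.

As $L\to\infty$, the inner integral increases to (9). Integrating in $x$ with $dx=v_d\,d(t^d)$ gives $I_L\to\Lambda s^\gamma$. Together with (8), this proves the theorem. ∎

Since $T\le T'$ and both have the same limit law, $T'/T\to1$ in probability. In these examples, the stronger rule of [1] selects asymptotically as many points as the rule of [2].

We now show that the scale $m_3$ is attained too.

**Lemma 5 (Early stop with a Lipschitz gradient).** For $f=f_3$, the sequence $T'/m_3$ is bounded in probability.

*Proof.* Fix large constants $L$ and $J$. Let $k=\lceil Jm_3\rceil$, $r=a_k^{(\alpha-2)/2}$ and $\rho=k^{-1/(d+1)}$. By (3), $k(r/\rho)^{3d}\to J^{\gamma_3}$, so $r=o(\rho)$. After dilation by $1/a_k$, the sample has intensity $k/v_d$ and is ranked by
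$$F(x)=\|x\|^2+\tfrac12r^2\|x\|^\alpha\sin(\psi(x)/r),\qquad \psi(x)=4x_1\|x\|^{-\alpha/2}.$$

*Step 1: concave directions.* Uniformly on compact sets avoiding $0$,
$$\nabla^2F(x)=2I-8\sin(\psi(x)/r)\,gg^T+O(r),\qquad g=e_1-\frac{\alpha x_1x}{2\|x\|^2}.$$
Let $E$ be the set where $\frac12\le\|x\|\le1$, $|x_1|\le\frac12\|x\|$ and $\sin(\psi(x)/r)\ge\frac34$. The gradient of $\psi$ does not vanish under the first two conditions, so $\operatorname{vol}E\ge c$.

For $x\in E$, let $n=\nabla F(x)/\|\nabla F(x)\|=x/\|x\|+O(r)$. Let $e$ be the normalized projection of $e_1$ on $n^\perp$. Then $\langle g,e\rangle^2\ge\frac34-O(r)$.

For a small constant $c_0$, the sine is at least $\frac23$ within distance $c_0r$ of $x$. There the second derivative of $F$ along $e$ is at most $-2+o(1)$. After decreasing $c_0$, it is at most $-1$ along every unit vector within $c_0$ of $\pm e$. By Taylor's formula, there is $c_1>0$ such that $F(x+w)<F(x)$ whenever
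$$\frac{c_0r}8\le\|w\|\le c_0r,\qquad |\langle n,w\rangle|\le c_1r^2,\qquad \min_\pm\left\|\frac w{\|w\|}\pm e\right\|\le c_0. \tag{10}$$

*Step 2: nearly aligned triples.* Define the cone
$$P=\left\{z\left(n+\frac u{L\rho}\right):\ 0<z\le\frac{c_1r^2}2,\ u\in n^\perp,\ \|u\|<1\right\}.$$
Call a triple of samples a *candidate* if it has the form $(x,\ x+w,\ x-\tau w+p)$, with $x\in E$, $\tau\in[\frac12,\frac34]$, $p\in P$ and
$$\frac{c_0r}2\le\|w\|\le c_0r,\qquad |\langle n,w\rangle|\le\frac{c_1r^2}2,\qquad \left\|\frac w{\|w\|}-e\right\|\le\frac{c_0}2.$$
Since $\|p\|=o(r)$, condition (10) shows that the last two points are better than $x$.

The admissible $w$ have volume at least $cr^{d+1}$. The projection of $P$ on $w^\perp$ has $(d-1)$-volume at least $\operatorname{vol}P/\operatorname{diam}P$. Given $w$, the admissible third points therefore have volume at least $c_L\,r\cdot r^2(r^2/\rho)^{d-2}$. The number $N$ of candidates satisfies
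$$\mathbb EN\ge c_Lk^3r^{3d}\rho^{2-d}\ge c_LJ^{\gamma_3},$$
with $c_L>0$ independent of $J$.

The points of a candidate are at distance $O(r)$, and their norms differ by $O(r^2)$. Given one of them, the others lie in a region containing $O(kr^{d+1})=o(1)$ samples in expectation. Disjoint triples are independent, and a triple has six orderings. Thus $\operatorname{Var}N\le7\,\mathbb EN$ for large $\lambda$, and
$$\mathbb P(N\le\mathbb EN/2)\le28/\mathbb EN.$$

*Step 3: completing the certificate.* Fix bounded open balls $O_1,\dots,O_d$ in $n^\perp\simeq\mathbb R^{d-1}$ such that the hull of any points $b_i\in O_i$ contains the unit ball. For a small constant $c_2$, let
$$U_i=\{x+\zeta(L\rho\,b-L^2\rho^2n):\ b\in O_i,\ c_2\le\zeta\le2c_2\}.$$
Each $y\in U_i$ has $\|y\|^2\le\|x\|^2-c\rho^2$. Since $r=o(\rho)$, it is better than $x$. Also $\operatorname{vol}U_i\ge cL^{d+1}/k$. Given a candidate, the probability that some $U_i$ contains no other sample is therefore at most $\eta_L=de^{-cL^{d+1}}$.

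Consider the cone generated by the vectors from $x$ to better samples. It contains $p=(-\tau w+p)+\tau w$. If all the $U_i$ are occupied, it also contains $-p$ in its interior. It is then all of $\mathbb R^d$, and $x$ is covered.

By Markov's inequality, the probability that at least $\mathbb EN/2$ candidates have an empty $U_i$ is at most $2\eta_L$. In the original coordinates, some sample of norm at most $a_k$ is thus covered with probability at least
$$1-2\eta_L-28/(c_LJ^{\gamma_3}).$$
On $G$, its rank is at most $4k$, by Lemma 1 applied at $3k$. Choosing first $L$ and then $J$ large proves the lemma. ∎

## 5 Convergence rates for averaging with the convex hull trick

We can now answer the question of the introduction. Direct calculation shows that, for integers $d\ge3$, $\kappa_q$ never equals $d/2$, and
$$\kappa_2<d/2\iff d\ge6,\qquad \kappa_3<d/2\iff d\ge5.$$
In these cases $m_q/\mu^\star\to\infty$. In the others, $m_q/\mu^\star\to0$ polynomially.

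**Theorem 2 (Main result).** Let $f$ satisfy Assumption 1 with $q=2$, or Assumption 2 with $q=3$.

1. If $\mu_{\max}\asymp\mu^\star$, then
$$\mathbb E f(\bar X_{(\hat\mu)})\le C\,\mathcal R\big(\min(\mu^\star,m_q)\big).$$
2. If moreover $\kappa_q<d/2$, then $\mathbb P(\hat\mu=\mu_{\max})\to1$, and the bound above is the rate $\mathcal R(\mu^\star)$ of [1].
3. If $\kappa_q>d/2$, then for $f=f_q$ and every cap $\mu_{\max}\ge m_q$, the sequence $\mathcal R(m_q)/f(\bar X_{(\hat\mu)})$ is bounded in probability. In particular,
$$\mathbb E f(\bar X_{(\hat\mu)})\ge c\,\mathcal R(m_q),$$
which exceeds $\mathcal R(\mu^\star)$ by a positive power of $\lambda$.

*Proof.* **Part 1.** Condition on the norms, and suppose that $G$ holds. The directions of the $Z_i$, for $i\le\lambda/\log\lambda$, are then independent and uniform on the sphere. For $k_0\le k\le\mu_{\max}$, Doob's inequality gives
$$\mathbb E\Big[\mathbf 1_G\max_{j\le2k}\|W_j\|^4\Big]\le Ck^2a_k^4.$$
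The definition of $\mu^\star$ gives $\Delta_j\le C\sqrt j$ for $k_0\le j\le2\mu_{\max}$. Since $\mathcal R(k)=a_k^2/k$, Lemma 1(c) and (1) imply
$$\mathbb E\Big[\mathbf 1_G\max_{k\le j<2k}f(\bar X_{(j)})^2\Big]\le C\,\mathcal R(k)^2. \tag{11}$$

Put $k_*=\min(\mu_{\max},m)$. We have $\mathbb P(\hat\mu<2k)\le C\min\{1,(k/k_*)^\gamma\}$. This follows from Lemma 4 when $2k\le\mu_{\max}$, and is trivial otherwise. Apply Cauchy–Schwarz and sum over the values $k=2^ik_0\le\mu_{\max}$:
$$\mathbb E\big[f(\bar X_{(\hat\mu)})\mathbf 1_{G\cap\{\hat\mu\ge k_0\}}\big]\le C\sum_k\mathcal R(k)\min\{1,(k/k_*)^{\gamma/2}\}\le C\,\mathcal R(k_*).$$
The last step uses $0<1-2/d<\gamma/2$.

The event $G\cap\{\hat\mu<k_0\}$ contributes at most $Ca_{k_0}^2(k_0/m)^\gamma=o(\mathcal R(m))$, and $\mathcal R(m)\le\mathcal R(k_*)$. The contribution of $G^c$ is negligible because $f$ is bounded.

**Part 2.** Apply Lemma 4 with $k=\mu_{\max}=o(m)$.

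**Part 3.** Fix $\eta>0$. Use Lemma 4, together with Theorem 1 if $q=2$ or Lemma 5 if $q=3$. They give a constant $J$ such that $\hat\mu/m\in[1/J,J]$ with probability at least $1-\eta$, for all large $\lambda$.

Since $m=o(\mu^\star)$, we have $\Delta_k=o(\sqrt m)$ for $m/J\le k\le Jm$. On $G$, Lemma 1(c) then gives
$$k\bar X_{(k)}=W_k+o(a_m\sqrt m)$$
uniformly in this range.

Given the norms, and on $G$, the increments of $W_k$ up to time $Jm$ are independent, isotropic and $O(a_m)$. By the law of large numbers,
$$\frac1{ma_m^2}\sum_{i\le sm}R_i^2\to\frac d{d+2}\,s^{1+2/d}$$
in probability. The invariance principle for bounded independent increments shows that $W_{\lfloor sm\rfloor}/(a_m\sqrt m)$ converges in law, uniformly on $[0,J]$, to $\mathcal B\big(s^{1+2/d}/(d+2)\big)$. Here $\mathcal B$ is a standard Brownian motion in $\mathbb R^d$.

Almost surely $\mathcal B$ does not return to the origin, so the norm of the limit has a positive minimum on $[1/J,J]$. There is therefore $c_\eta>0$ such that, with probability at least $1-\eta$,
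$$\min_{m/J\le k\le Jm}\|\bar X_{(k)}\|^2\ge c_\eta\,\mathcal R(m).$$
This bound is uniform in $k$, so it applies to the data-dependent index $\hat\mu$. We conclude using $f_q(x)\ge\|x\|^2/2$. ∎

**Remark 3 (Sharpness).** On the centered sphere function the trick is inactive, and the regret with $\mu\to\infty$ points is of order $\mathcal R(\mu)$ [2, Corollary 7]. Together with Part 3, this shows that the exponent of Part 1 is the exact worst-case exponent for every $d\ge3$.

**Remark 4 (Comparison with [1] and with random search).** For $\alpha=3$, the worst-case regret is of order $\lambda^{-\beta}$, with $\beta$ as follows.

| Method | $d=3$ | $d=4$ | $d=5$ | $d=6$ |
|---|---|---|---|---|
| Random search | 2/3 | 1/2 | 2/5 | 1/3 |
| Hull trick, Assumption 1 | 16/21 | 23/36 | 31/55 | 1/2 |
| Hull trick, Assumption 2 | 44/57 | 32/49 | 4/7 | 1/2 |
| Averaging $\mu^\star$ points | 4/5 | 2/3 | 4/7 | 1/2 |

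For every $\alpha>2$ and $d\ge3$, averaging with the trick keeps a polynomial advantage over random search.

## 6 Handling low dimensions

The certificates responsible for the loss involve samples of almost equal rank. This suggests ignoring them. Define
$$T^\circ=\min\{i:\ X_{(j)}\in K_i\text{ for some }j>i+\sqrt i\,\log^5\lambda\}.$$
This rule preserves the rate and still detects every fixed failure of quasi-convexity.

**Proposition 1.**

1. Under Assumption 1, with $\mu_{\max}\asymp\mu^\star$, averaging the $\min(T^\circ,\mu_{\max})$ best samples has expected regret $O(\mathcal R(\mu^\star))$ for every $d\ge3$.
2. If $f$ is any continuous function on $B$ and $\{f\le h\}$ is not convex, then $T^\circ/\lambda\le\mathbb P(f(X_1)\le h)+o_{\mathbb P}(1)$.

*Proof.* For the first claim, suppose that $G$ holds and that $X_{(j)}\in K_i$ with $i\le\mu_{\max}$. Put $k=\max(i,k_0)$. Lemma 1(a,b) gives
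$$j\le k+C\sqrt k\le i+C\sqrt i\,\log^4\lambda.$$
Thus $T^\circ>\mu_{\max}$ on $G$, and (11) concludes.

For the second claim, choose a segment with endpoints in $\{f\le h\}$ that contains a point $x$ with $f(x)>h$. Take $h<h'<h''<f(x)$. By continuity, we can move the segment slightly into the interior of $B$, keeping its endpoints in $\{f<h'\}$ and $x$ in $\{f>h''\}$.

Let $i$ be the number of samples with $f<h'$. With probability tending to one, those near the two endpoints have a hull containing a fixed neighborhood of $x$. Then $K_i$ contains a sample with $f>h''$. The set $\{h'<f<h''\}$ has positive volume, so the rank of this sample exceeds $i$ by at least $c\lambda$, with probability tending to one. Hence $T^\circ\le i$. Letting $h'\downarrow h$ finishes the proof. ∎

## 7 Conclusion

On the class of [1], the convex hull trick preserves the rate of averaging in dimension six and above, and can cost a power of $\lambda$ in dimensions three to five. The loss comes from a single pair of nearby samples ranked in the opposite order to their distances from the optimum. With a Lipschitz gradient, the trick needs a nearly aligned triple instead, and the threshold drops to five. Neither threshold depends on $\alpha$. A tolerance on ranks removes the loss.

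### Further work

Our results are asymptotic, for fixed dimension and uniform sampling. We ran no experiments, and we did not tune the tolerance in $T^\circ$ for practical budgets. We also leave open the limit law for $f_3$, and the exact exponents for functions with a Hölder-continuous gradient.
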